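# Limits of Min-Consensus and Stepsize Recovery in Parameter-free Decentralized Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm global_DATOS of Chen, Kuruzov, Scutari and Gasnikov minimizes a sum of locally smooth convex losses and a shared convex regularizer over a network. It uses the minimum of the agents' backtracked stepsizes and never increases it. We study the limits of both choices.

First, one min-consensus round is not always enough. On an eight-agent network with mixing parameter close to $1/2$, the algorithm diverges on suitable strongly convex losses, contrary to its convergence theorem. Convergence is restored by re-checking the minimum, or by using a small mixing parameter.

Second, let either repaired method enlarge its stepsize by a factor $\gamma_k\ge1$ before each line-search, with $\gamma_k$ nonincreasing. On any fixed connected network with at least two agents, the iterates approach the solution set for all problems with a nonempty bounded solution set if and only if $\sum_k(\gamma_1\cdots\gamma_k)^{-1}=\infty$. The choice $\gamma_k=1+1/k$ retains an $\mathcal O(1/k)$ gap for window averages.

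## I. Introduction

We consider $m$ agents that cooperate to solve

$$\min_{x\in\mathbb R^d}\ u(x):=\frac1m\sum_{i=1}^m f_i(x)+r(x).\tag{P}$$

The loss $f_i$ is convex, *locally* smooth and private to agent $i$. The convex function $r$ is shared. The agents communicate over a fixed undirected graph.

The algorithm global_DATOS [1] is designed to solve (P) without knowledge of smoothness or network constants. Each agent backtracks on its own loss, starting from the previous stepsize, and the network adopts the smallest result. This raises two questions. An agent may have to use a stepsize that it never tested; is that safe? A stepsize reduced in a steep region stays small forever; how fast could it be allowed to recover?

### A. Main contributions

*1. Divergence of the original algorithm:* We give $C^\infty$, strongly convex losses on $\mathbb R^2$ for which global_DATOS diverges on eight agents, when its mixing parameter $c$ is close to $1/2$ (Theorem 1). Hence [1, Theorem 1] is false as stated.

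*2. Convergence guarantees:* We prove convergence when the minimum is re-checked, and also for the original single round when $c$ is small (Theorem 2). The result assumes a nonempty bounded solution set. It allows nonincreasing growth factors $\gamma_k$ whose products $\Gamma_k$ satisfy $\sum_k1/\Gamma_k=\infty$. Thus the stepsize may recover from infinitely many halvings.

*3. A matching counterexample:* If $\gamma_k$ is bounded and $\sum_k1/\Gamma_k<\infty$, both versions diverge on suitable strongly convex losses, on every connected network with $m\ge2$ (Theorem 3).

### B. Related works

*1. Adaptive centralized methods:* DATOS is built on Davis–Yin splitting [3]. Pedregosa and Gidel [4] analyzed a backtracking version, whose stepsize can increase when one nonsmooth term is Lipschitz. The classical condition for varying the parameter of ADMM or Douglas–Rachford splitting is that its changes be summable [5], [6].

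*2. Adaptive decentralized methods:* Growth factors in decentralized backtracking appear in [7], for globally smooth, strongly convex losses. The closest result to Theorem 2 is in the extended version [2] of [1]. It allows private regularizers and data-dependent increases of the squared stepsize, but these increases must have a finite sum. The methods in [8], [9] treat locally smooth losses through different iterations. Our counterexamples make no claim about the stepsize rules of [2], [7]–[9].

*3. Techniques:* The energy identity (7) below is the standard one behind [1], [2], [4]. Fitting a convex function to a prescribed trajectory follows the approach of [10], [11]. The scaling vector in Sec. V comes from a classical matrix-scaling argument, as in [12].

## II. Algorithm Design

**Assumption 1.** (i) Each $f_i:\mathbb R^d\to\mathbb R$ is convex, with locally Lipschitz gradient. (ii) The function $r$ is proper, closed and convex. (iii) The solution set of (P) is nonempty and bounded.

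**Assumption 2.** The graph is connected and $m\ge2$. We have $W=(1-c)I+c\widetilde W$ with $c\in(0,1/2)$. The matrix $\widetilde W$ is symmetric, doubly stochastic, positive on the diagonal and on the edges, and zero elsewhere.

Assumption 1(iii) is stronger than the lower boundedness assumed in [1]. Both counterexamples satisfy it.

By Assumption 2, $(1-2c)I\preceq W\preceq I$. Hence $K:=W^{-1}-I$ is positive semidefinite, with null space $\mathrm{span}(\mathbf 1)$. We stack the local variables $x_i$ as the rows of $X$, and write

$$F(X)=\sum_if_i(x_i),\qquad R(X)=\sum_ir(x_i),\qquad G^k=\nabla F(X^k),\qquad \|X\|_K^2=\langle X,KX\rangle.$$

The data are $X^0$, $S^0$, $D^0=0$, a maximal stepsize $\bar\alpha>0$, a parameter $\delta\in(0,1]$, and growth factors $\gamma_k\ge1$. Put $\Gamma_0=1$ and $\Gamma_k=\gamma_1\cdots\gamma_k$. At iteration $k$, the trial displacement is

$$\Delta^k(\alpha):=W\big(X^k-\alpha(G^k+S^k+D^k)\big)-X^k.\tag1$$

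Agent $i$ *accepts* $\alpha$ if the $i$-th row $\Delta_i$ of (1) satisfies

$$f_i(x_i^k+\Delta_i)-f_i(x_i^k)-\langle\nabla f_i(x_i^k),\Delta_i\rangle\le\frac{\delta}{2\alpha}\|\Delta_i\|^2.\tag2$$

The candidate stepsizes are $2^{-n}\hat\alpha_k$ for $n\ge0$, where $\hat\alpha_0=\bar\alpha$ and $\hat\alpha_k=\min\{\gamma_k\alpha_{k-1},\bar\alpha\}$. We consider two rules.

- **One-round rule:** each agent finds the largest candidate it accepts, and $\alpha_k$ is the minimum of these.
- **Re-checked rule:** $\alpha_k$ is the largest candidate that all agents accept. It is found by repeating backtracking and min-consensus until nothing changes.

Both rules terminate, by local smoothness. The updates are

$$\begin{aligned}A^{k+1}&=X^k+\Delta^k(\alpha_k),&X^{k+1}&=\mathrm{prox}_{\alpha_kR}(A^{k+1}+\alpha_kS^k),\\ S^{k+1}&=S^k+(A^{k+1}-X^{k+1})/\alpha_k,&D^{k+1}&=D^k+KA^{k+1}/\alpha_k.\end{aligned}\tag3$$

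They imply $\mathbf 1^\top D^k=0$ and

$$\alpha_k(G^k+S^k+D^{k+1})=X^k-A^{k+1},\qquad \alpha_k(G^k+S^{k+1}+D^{k+1})=X^k-X^{k+1}.\tag4$$

The one-round rule with $\gamma_k\equiv1$ is global_DATOS [1, Algorithm 1]. If $r=0$ and $S^0=0$, then $S^k=0$ and $X^{k+1}=A^{k+1}$ throughout.

Auxiliary symbols in the proofs are local to their sections.

## III. Divergence under One Min-Consensus Round

The analysis in [1] assumes that the minimum stepsize passes the sum of the tests (2). This can fail. As $\alpha\to0$, the trial point tends to $(WX^k)_i$ rather than to $x_i^k$, and an agent may accept $2\alpha$ yet reject $\alpha$. The next result shows that the resulting errors can accumulate.

**Theorem 1.** *Let the graph be the $2\times4$ grid. There is $c_0<1/2$ such that, for all $c\in(c_0,1/2)$, $\delta\in(0,1]$ and $\bar\alpha>0$, the following holds. There are $\widetilde W$ as in Assumption 2, $1$-strongly convex losses $f_i\in C^\infty(\mathbb R^2)$ and $X^0$ such that global_DATOS, with $r=0$ and $S^0=0$, yields $\|x_i^k\|\to\infty$ geometrically for every $i$.*

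### A. Proof of Theorem 1

*Step 1: a model orbit.* Label the agents $(j,\pm)$, $j=1,\dots,4$. Let $\Lambda$ be the Laplacian of the path $1$–$2$–$3$–$4$ with edge weights $36,1,36$. Let $\Pi$ reverse the four coordinates. For small $\omega>0$, set

$$W=\begin{bmatrix}\frac{1+\omega^2}2I&\frac{1-\omega^2}2I-\omega\Lambda\\[2pt] \frac{1-\omega^2}2I-\omega\Lambda&\frac{1+\omega^2}2I\end{bmatrix}.$$

This matrix satisfies Assumption 2 on the $2\times4$ grid whenever $c>c_0:=(1-\omega^2)/2$. It acts as $I-\omega\Lambda$ on vectors $(y,y)$, and as $\omega^2I+\omega\Lambda$ on vectors $(y,-y)$.

For parameters $(b,b',\theta_1,\theta_2)$ in a small ball about $(3,3,-3,4)$, put

$$a=\Big(1+\frac b{36},\,1,\,0,\,\frac{b'}{36}\Big)^{\!\top},\qquad\Theta=\mathrm{diag}(\theta_1,\theta_2,\theta_2,\theta_1),\qquad\rho=1+\frac{\omega^3}4\mathbf 1^\top\Theta a.$$

At the center of the ball $\mathbf 1^\top\Theta a=1/2$, so $\rho>1$. Define $\xi,z\in\mathbb R^4$ by

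$$\rho\Pi\xi=(I-\omega\Lambda)(\xi+\omega^3\Theta a),\qquad\mathbf 1^\top\xi=4,\qquad\rho\Pi z=(\omega^2I+\omega\Lambda)(z-a/\omega).\tag5$$

The component of the first equation along $\mathbf 1$ holds by the choice of $\rho$. On $\mathbf 1^\perp$, the map $\Pi$ is an isometry and $\|I-\omega\Lambda\|=1-\omega\lambda_2(\Lambda)$. Thus $\rho\Pi-(I-\omega\Lambda)$ has an inverse of norm $O(1/\omega)$ there. It follows that (5) has a unique solution, continuous in the parameters, and that uniformly

$$\xi=\mathbf 1+O(\omega^2),\qquad z=-\Pi\Lambda a+O(\omega)=(-b',\,1+b',\,b-1,\,-b)^\top+O(\omega).$$

For agent $i=(j,\pm)$, define

$$n_i=(-\omega^2\Theta_{jj},\pm1),\qquad\hat x_i^k=\rho^k\big(\omega^{-2}(\Pi^k\xi)_j,\ \pm(\Pi^kz)_j\big),\qquad\hat h_i^k=\omega^{-1}\rho^k(\Pi^ka)_j\,n_i.$$

Put $\hat T^k(t)=W(\hat X^k-t\hat H^k)$. Since $\Pi$ commutes with $\Lambda$ and $\Theta$, (5) gives $\hat T^k(1)=\hat X^{k+1}$.

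Call $\langle n_i,x\rangle$ the *level* of $x$ for agent $i$. The levels of the four pairs in $\hat X^0$ are the entries of $y=z-\Theta\xi$. Let $y'$ be the level of pair 2 in $\hat T^0(2)$. As $\omega\to0$, uniformly,

$$(y_1,\,y_2,\,y_4,\,y'/\rho)\to(-b'-\theta_1,\ 1+b'-\theta_2,\ -b-\theta_1,\ 2b-2-\theta_2).$$

The limit is an invertible affine map that vanishes at $(3,3,-3,4)$. By Brouwer's theorem, for small $\omega$ we can choose the parameters so that all four quantities equal $\omega$. These parameters tend to $(3,3,-3,4)$, so $y_3\to-2$.

Call agent $i$ *active* at time $k$ if $\hat h_i^k\ne0$. Pairs 1 and 4 are always active. Pair 2 is active at even times, and pair 3 at odd times. Let $t_i^k=2$ for an active agent in pair 2 or 3, and $t_i^k=1$ otherwise. The orbit has three properties.

1. The level of $\hat x_i^k$ is $\omega\rho^k$ if $i$ is active, and negative otherwise.
2. The level of $\hat T_i^k(t_i^k)$ is $\omega\rho^{k+1}$, for every $i$.
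3. Let $i=(1,+)$ for even $k$ and $i=(4,+)$ for odd $k$. As $\omega\to0$, uniformly in $k$ and $t\ge2$,
$$\hat T_i^k(t)-\hat x_i^k=\rho^k(t-1)\big[(0,-3)+o(1)\big].\tag6$$

To check (6), it suffices by symmetry to take $k=0$. We have $\hat T^0(t)-\hat X^0=t(\hat X^1-\hat X^0)-(t-1)(W-I)\hat X^0$. Row $(1,+)$ of $\hat X^1-\hat X^0$ tends to $0$, and that of $(W-I)\hat X^0$ tends to $(0,3)$.

*Step 2: the losses.* Fix $\omega$ small, and then $\varepsilon>0$ small compared with $\omega(\rho-1)$. Start from $X^0=\hat X^0$ and $f_{i,-1}=\frac12\|\cdot\|^2$. At iteration $k$, leave the loss of an inactive agent unchanged. For an active agent, set

$$f_{i,k}(x)=f_{i,k-1}(x)+\alpha_k^{-1}\chi_k\big(\langle\hat h_i^k,x-x_i^k\rangle\big).$$

Here $\chi_k\in C^\infty$ is convex, vanishes on $(-\infty,-\sigma_k]$ and has slope one on $[0,\infty)$. Thus $\chi_k\ge0$ and $\chi_k(0)\le\sigma_k$. We choose $\alpha_k=2^{-n}\hat\alpha_k$ with $n\ge1$ first, and $\sigma_k\in(0,1]$ afterwards.

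With these losses, the trial points at stepsize $t\alpha_k$ are

$$W(X^k-t\hat H^k)-t\alpha_kW\big(\nabla F_{k-1}(X^k)+D^k\big).$$

Take $\alpha_k$ so small that the last term has norm at most $2^{-k-2}\varepsilon t$. Since $\|W\|=1$, we get $\|X^k-\hat X^k\|\le\varepsilon/2$ for all $k$. The trial points then lie within $\varepsilon t$ of $\hat T^k(t)$ for all $t\ge1$.

Call the trial point of agent $i$ at $t_i^k\alpha_k$ its *designated point*. By properties 1 and 2, the new term is affine between $x_i^k$ and this point, so it contributes nothing to (2). The gradient of $f_{i,k-1}$ is locally Lipschitz, and the two points are distinct. Hence, for small $\alpha_k$, agent $i$ accepts $t_i^k\alpha_k$ with strict inequality.

For small $\sigma_k$, the new term vanishes at all levels up to $\omega(\rho^{k-1}+\rho^k)/2$. The interior of this half-plane contains all earlier iterates of agent $i$. It also contains all earlier designated points except the last one, which is $x_i^k$ itself because $t_i^{k-1}=1$. The value at $x_i^k$ rises by at most $\sigma_k/\alpha_k$, so a small $\sigma_k$ preserves the previous strict acceptance. Thus earlier gradients and acceptances are unchanged.

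These half-planes exhaust $\mathbb R^2$. Therefore $f_i=\lim_kf_{i,k}$ is a locally finite sum, and it is $C^\infty$ and $1$-strongly convex.

Finally, take the agent in (6) and any $t\ge2$. Every summand of $f_i$ contributes a nonnegative amount to the left side of (2). Keeping only the $k$-th, that side multiplied by $\alpha_k$ is at least

$$-\langle\hat h_i^k,\Delta_i\rangle-\sigma_k\ \ge\ 2\omega^{-1}\rho^{2k}(t-1)-1\ >\ 8\rho^{2k}(t-1)\ \ge\ \frac\delta{2t}\|\Delta_i\|^2.$$

This agent rejects every candidate above $\alpha_k$ and accepts $\alpha_k$. Every other agent accepts $\alpha_k$ or $2\alpha_k$. So the one-round rule returns exactly $\alpha_k$, and the algorithm generates $X^k$. These iterates stay within $\varepsilon$ of $\hat X^k$, whose rows grow like $\rho^k$. $\square$

## IV. Convergence Guarantees

For $U=(S,D)$ with $\mathbf 1^\top D=0$, let

$$\|U\|^2=\|S\|^2+\langle D,K^\dagger D\rangle,\qquad\mathcal L(X,U)=F(X)+\langle S+D,X\rangle-R^*(S).$$

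The saddle points of $\mathcal L$ are characterized by $KX^\star=0$, $S^\star\in\partial R(X^\star)$ and $\nabla F(X^\star)+S^\star+D^\star=0$. They exist under Assumption 1, and the common row $x^\star$ of $X^\star$ solves (P). Let $(\bar A^k,\bar U^k)$ be the average of $(A^{t+1},U^{t+1})$ over the window $k\le t<2k$, with weights $\alpha_t$.

**Theorem 2.** *Let Assumptions 1–2 hold and $\delta\in(0,1)$. Let $\gamma_k\ge1$ be nonincreasing, with $\sum_k1/\Gamma_k=\infty$. Use either the re-checked rule, or the one-round rule with $c\le\min\{1/25,\sqrt{1-\delta}/7\}$. Then:*

**(a)** *the iterates are bounded, and $\inf_k\alpha_k>0$;*

**(b)** *the distance from $(X^k,U^k)$ to the set of saddle points tends to zero;*

**(c)** *for each bounded set $\mathcal B$ there is a constant $C$ such that, for all $k\ge1$,*
$$\sup_{(X,U)\in\mathcal B}\big[\mathcal L(\bar A^k,U)-\mathcal L(X,\bar U^k)\big]\le C\Big(\frac1k+\gamma_k-1\Big).$$

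The constant in (c) depends on the instance, and we do not estimate it. Theorems 1 and 2 leave the one-round rule unresolved for intermediate $c$, including the value $c=1/3$ used in the experiments of [1].

### A. Proof of Theorem 2

The hypotheses force $\gamma_k\to1$. Call a step *certified* if every agent accepts $\alpha_k$. Within one step, write $\alpha=\alpha_k$, $A=A^{k+1}$ and $\Delta=A-X^k$. Expanding squares with (3) and (4) gives, for all $(X,U)$,

$$\begin{aligned}&2\alpha\big[\langle G^k+S^{k+1}+D^{k+1},A-X\rangle+\langle S-S^{k+1},A-X^{k+1}\rangle+\langle D-D^{k+1},A\rangle\big]\\&\quad=\|X^k-X\|^2-\|X^{k+1}-X\|^2+\alpha^2\big(\|U^k-U\|^2-\|U^{k+1}-U\|^2\big)-\|\Delta\|^2-\|A\|_K^2.\end{aligned}\tag7$$

Fix a saddle point and put $G^\star=\nabla F(X^\star)$. For $k\ge1$ we have $S^k\in\partial R(X^k)$, so $\sigma_k:=\langle S^k-S^\star,X^k-X^\star\rangle\ge0$. Define

$$\begin{aligned}V_k&=\|X^k-X^\star\|^2+2\alpha_{k-1}\sigma_k+\alpha_{k-1}^2\|U^k-U^\star\|^2,\\ \nu_k^2&=2\alpha\sigma_k+\alpha^2\|U^k-U^\star\|^2,\\ \Phi_k&=2\alpha\sigma_k+2\alpha\langle G^k-G^\star,A-X^\star\rangle+\|\Delta\|^2+\|A\|_K^2.\end{aligned}$$

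At the saddle point, the bracket in (7) equals $\langle G^k-G^\star,A-X^\star\rangle+\sigma_{k+1}$. Using $\alpha\le\gamma_k\alpha_{k-1}$, we obtain

$$V_{k+1}=\|X^k-X^\star\|^2+\nu_k^2-\Phi_k\le V_k+(1-\gamma_k^{-2})\nu_k^2-\Phi_k,\qquad\nu_k\le\gamma_k\sqrt{V_k}.\tag8$$

Let $B(Y,X)=F(Y)-F(X)-\langle\nabla F(X),Y-X\rangle$. The three-point identity reads

$$\langle G^k-G^\star,A-X^\star\rangle=B(A,X^\star)+B(X^\star,X^k)-B(A,X^k).$$

Hence, at a certified step,

$$\Phi_k\ge2\alpha\big[\sigma_k+B(A,X^\star)+B(X^\star,X^k)\big]+\varepsilon_k,\qquad\varepsilon_k:=(1-\delta)\|\Delta\|^2+\|A\|_K^2.\tag9$$

The first lemma shows that large dual variables lose energy at a definite rate, however small the stepsize is.

**Lemma 1.** *There is $C$ such that every certified step $k\ge1$ satisfies*
$$\nu_k+\alpha\|X^k-X^\star\|\le C\big(\alpha+\Phi_k+\sqrt{\Phi_k}\big).$$

*Proof.* Call a quantity *controlled* if it obeys a bound of this form. By (9), $\|\Delta\|$ and $\|A\|_K$ are controlled.

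For $\|E\|\le1$, convexity gives $\langle G^k,E\rangle\le F(X^\star+E)-F(X^\star)+B(X^\star,X^k)$. So $\alpha\|G^k\|$ is controlled, and by (4) so is $\alpha\|\mathbf 1^\top S^k\|$.

Let all rows of $\hat X$ equal a point in the relative interior of $\mathrm{dom}\,r$. The subgradient inequalities at $X^k$ and $X^\star$ give

$$\langle S^k,E\rangle\le R(\hat X+E)-R(X^\star)+\sigma_k+\langle S^k,X^\star-\hat X\rangle.$$

The last term depends only on $\mathbf 1^\top S^k$. Also, $R(\hat X+E)$ is bounded for small $E$ with rows parallel to $\mathrm{aff}\,\mathrm{dom}\,r$. Thus the parallel component of $\alpha S^k$ is controlled.

Denote the orthogonal component by $\perp$. For $k\ge1$, the matrix $X^k_\perp$ is constant and has equal rows. By (3), $(D^k-KS^k)_\perp$ is therefore constant. By (4), $W^{-1}S_\perp^{k+1}+G_\perp^k$ is then constant too. Since $\alpha(S^{k+1}-S^k)_\perp=\Delta_\perp$, all of $\alpha S^k$ is controlled. So are $\alpha D^k=-\Delta-KA-\alpha(G^k+S^k)$ and $\nu_k$.

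Finally, consider

$$\Psi(Y,X)=B(Y,X^\star)+\big[R(X)-R(X^\star)-\langle S^\star,X-X^\star\rangle\big]+\|Y-X\|+\|Y\|_K.$$

This function is closed, convex and nonnegative. It vanishes exactly when $Y=X=\mathbf 1x^\top$ and $x$ solves (P). This zero set is nonempty and bounded, so $\|X-X^\star\|\le C(1+\Psi(Y,X))$. At $(A,X^k)$ the bracket is at most $\sigma_k$. Hence $\alpha\Psi(A,X^k)$ is controlled, by (9) and $\alpha\le\bar\alpha$. $\square$

An uncertified step involves at least one halving. For small $c$, the dual energy removed by that halving pays for the failed tests.

**Lemma 2.** *Under the bound on $c$ in Theorem 2, every uncertified step $k\ge1$ with $\gamma_k^2\le2$ satisfies $V_{k+1}\le V_k$.*

*Proof.* We have $\alpha\le\hat\alpha_k/2$, so $\alpha_{k-1}^2\ge2\alpha^2$. Put $H=\alpha(G^k-G^\star)$ and $N=\alpha\|U^k-U^\star\|$. By the equality in (8), it suffices to prove

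$$\mathcal E:=-2\langle H,A-X^\star\rangle-\|\Delta\|^2-\|A\|_K^2\le N^2.$$

Agent $i$ accepted some stepsize $t_i\alpha$ with $t_i\ge1$. Let $q_i=\Delta_i^k(t_i\alpha)/t_i$. The test (2) and the three-point identity for $f_i$ give

$$\frac2{t_i}\langle h_i,x_i^k-x^\star\rangle+2\langle h_i,q_i\rangle\ge-\delta\|q_i\|^2.$$

The first inner product is nonnegative, so $2/t_i$ may be replaced by $2$.

Put $E=\Delta-Q$. By (4), $H=-\Delta-Y$, where $Y=\alpha(S^k-S^\star)+\alpha(D^k-D^\star)+KA$. Summing over $i$ and using $\|K\|\le2/23$, we get

$$\begin{aligned}\mathcal E&\le-(1-\delta)\|Q\|^2+\|E\|^2+2\langle Y,E\rangle-\|A\|_K^2\\&\le N^2-(1-\delta)\|Q\|^2+4\|E\|^2-\tfrac{21}{23}\|A\|_K^2.\end{aligned}$$

Row $i$ of $E$ is $1-1/t_i$ times row $i$ of $(W-I)X^k$, and $X^k=A-Q-E$. Therefore

$$\|E\|\le\sqrt{2c}\,\|A\|_K+2c\|Q\|+2c\|E\|.$$

For $c\le1/25$ this gives $4\|E\|^2\le38c^2\|Q\|^2+19c\|A\|_K^2$. The bound on $c$ now yields $\mathcal E\le N^2$. $\square$

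*Proof of statement (a).* Consider a certified step with $k$ large. If the left side in Lemma 1 is at most $2C\alpha$, then (8) gives $V_{k+1}\le\bar V:=4C^2(1+\bar\alpha^2)$.

Otherwise $\nu_k\le2C(\Phi_k+\sqrt{\Phi_k})$, so $\Phi_k\ge2\kappa\min\{\nu_k,\nu_k^2\}$ for a constant $\kappa>0$. If $\nu_k\le1$, then $V_{k+1}\le V_k$ because $\gamma_k\to1$. If $\nu_k>1$, we maximize the convex function $(1-\gamma_k^{-2})\nu^2-2\kappa\nu$ over $[0,\gamma_k\sqrt{V_k}]$ in (8). This gives

$$V_{k+1}\le\max\big\{V_k,\ \gamma_k^2V_k-2\kappa\gamma_k\sqrt{V_k}\big\}.$$

Together with Lemma 2, this shows that $M_k=\sqrt{\max\{V_k,\bar V\}}$ satisfies, for all large $k$,

$$M_{k+1}\le\max\{M_k,\ \gamma_kM_k-\kappa\}.\tag{10}$$

The right side is increasing in $M_k$, so it suffices to bound a sequence that satisfies (10) with equality. If $(\gamma_k-1)M_k\le\kappa$ at some time, that sequence is constant afterwards, since $\gamma_k$ is nonincreasing. If not, then for all large $k$,

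$$\frac{M_{k+1}}{\Gamma_k}=\frac{M_k}{\Gamma_{k-1}}-\frac\kappa{\Gamma_k}.$$

This contradicts $\sum_k1/\Gamma_k=\infty$. Hence $V_k$ is bounded.

It follows that $X^k$ and $\alpha_{k-1}U^k$ are bounded. So all trial points, including rejected ones, lie in a fixed ball. Let $L$ be a Lipschitz constant of the gradients on a ball containing these points and the iterates. Every candidate below $\delta/L$ is accepted, so $\alpha_k\ge\underline\alpha:=\min\{\bar\alpha,\delta/(2L)\}$. Thus $U^k$ is bounded too.

*Proof of statement (b).* Each uncertified step includes a halving. The number of such steps in $[k,2k)$ is therefore at most

$$\log_2(\bar\alpha/\underline\alpha)+k\log_2\gamma_k=o(k).\tag{11}$$

Let $e_k$ be the infimum of $V_k$ over all saddle points. For large $k$, we have $e_{k+1}\le\gamma_k^2e_k-\varepsilon_k$ at certified steps, and $e_{k+1}\le e_k$ at the others.

If $\varepsilon_k\to0$ along a subsequence, then (3), (4) and the closedness of $\partial R$ show that its cluster points are saddle points. Hence $e_k\to0$ along that subsequence. So, for each $\eta>0$, the residual $\varepsilon_k$ is bounded away from zero at the large $k$ with $e_k\ge\eta$.

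Since $\gamma_k\to1$, each such certified step lowers $e_k$ by a fixed amount. Also, $e_k<\eta$ implies $e_{k+1}<2\eta$. Thus $\limsup e_k\le2\eta$ for every $\eta>0$.

*Proof of statement (c).* By convexity of $F$ and $R^*$, the bracket in (7) is at least

$$\mathcal L(A,U)-\mathcal L(X,U^{k+1})-B(A,X^k).$$

The error $2\alpha B(A,X^k)-\|\Delta\|^2$ is nonpositive at certified steps and bounded at the others. Sum (7) over $k\le t<2k$. Telescoping leaves bounded end terms and the terms $(\alpha_t^2-\alpha_{t-1}^2)\|U^t-U\|^2\le C(\gamma_k-1)$. By (11), the total is at most $C(1+k(\gamma_k-1))$. Divide by $2\sum_t\alpha_t\ge2k\underline\alpha$ and apply Jensen's inequality. $\square$

## V. From Slow to Fast Stepsize Recovery

The series condition in Theorem 2 cannot be weakened on any network, even when every step is certified.

**Theorem 3.** *Fix any $W$ as in Assumption 2, $\delta\in(0,1]$ and $\bar\alpha>0$. Let $1\le\gamma_k\le\bar\gamma<\infty$ and $\sum_k1/\Gamma_k<\infty$. There are $1$-strongly convex losses $f_i\in C^\infty(\mathbb R^2)$ and $X^0$ such that, with $r=0$ and $S^0=0$, both rules give $\|x_i^k\|\to\infty$ for every $i$. The consensus errors of $X^k$ and $\bar A^k$ are unbounded.*

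Theorems 2 and 3 give the equivalence stated in the abstract, for $\delta<1$. For example:

- $\gamma_k=1+\beta/k$ with $\beta\ge0$ is admissible exactly when $\beta\le1$;
- with $\gamma_k$ nonincreasing, $\Gamma_k\asymp k\log k$ is admissible and $\Gamma_k\asymp k\log^2k$ is not;
- every constant factor $\gamma>1$ fails.

In the construction, the agents follow expanding spirals. On each arc they build up dual variables, whose effect is amplified by the growing stepsize and carries the agents farther out. Backtracking then cuts the stepsize, and the next arc begins.

### A. Construction of the trajectory

We first choose $w\in\mathbb R^m$ with

$$w_i(Kw)_i=1\quad\text{for all }i.\tag{12}$$

To obtain it, minimize $\frac12w^\top Kw-\sum_i\log|w_i|$ over the orthant $w_1<0<w_2,\dots,w_m$. The closed orthant meets $\mathrm{span}(\mathbf 1)$ only at $0$, so a minimizer exists. Its optimality condition is (12).

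Put $\mu=\max_iw_i^2$ and $J_i=\mathrm{diag}(1,w_i)$. The iterates will be $x_i^k=J_ip_k$, where $p_k=(\xi_k,z_k)$.

An *arc* on $[s,s']$ starts from $p_s=(\xi_s,-v)$ with $v>0$, and from $\eta_s=0$. For $s\le k<s'$ it follows

$$\eta_{k+1}=\eta_k-\frac{z_{k+1}}{\Gamma_k},\qquad z_{k+1}=z_k+b_k\Gamma_k\eta_{k+1},\qquad\xi_{k+1}=\xi_k+\frac{z_{k+1}-z_k}{\sqrt{b_k}}.\tag{13}$$

Solving the first two equations gives $\eta_{k+1}=(\eta_k-z_k/\Gamma_k)/(1+b_k)$. Along an arc we require

$$\eta_{k+1}>0,\qquad0<b_k\le\bar b,\qquad1/b_k\ge1/b_{k-1}+2\mu\quad(k>s).\tag{14}$$

Here $\bar b\le1$ is a small constant that depends only on $W$ and $\delta$. A *reflected arc* is obtained by negating $p_k$ and $\eta_k$. On either kind of arc, define

$$h_i^k=\frac{x_i^k-x_i^{k+1}}{\Gamma_k}+\Big(0,\frac{\eta_{k+1}}{w_i}\Big).$$

**Lemma 3.** *There are times $0=s_0<s_1<\cdots$ and points $p_k$ that form an arc or a reflected arc on each $[s_j,s_{j+1}]$. For $s_j\le k<s_{j+1}$ and all $i$, they satisfy:*

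**(A)** *$\langle h_i^k,J_ip-x_i^k\rangle<0$ for $p\in[-j,j]^2$, and for $p=p_l$ with $l\le s_{j+1}$, $l\ne k$;*

**(B)** *$\langle h_i^k,x_i^k-x_i^{k+1}\rangle<\frac\delta{2\Gamma_k}\|x_i^{k+1}-x_i^k\|^2$.*

*Moreover, for $s=s_j$ and $\Delta(t):=W(X^s-t\Gamma_sH^s)-X^s$:*

**(C)** *there are an agent $i$ and $\kappa_j>0$ with $-\langle h_i^s,\Delta_i(t)\rangle-\frac\delta{2t\Gamma_s}\|\Delta_i(t)\|^2\ge\kappa_jt$ for all $t\ge2$.*

*Proof.* All three properties are invariant under reflection.

*Step 1: every arc satisfies (B) and (C).* By (13), the left side of (B) equals $w_i^2b_k(\xi_{k+1}-\xi_k)^2/\Gamma_k$. So (B) holds if $\mu\bar b<\delta/2$.

For (C), let $\zeta=(I-W)w=WKw$. By (12),

$$\sum_i\zeta_i/w_i=\langle WKw,Kw\rangle\ge\|\zeta\|^2>0.$$

Hence some $i$ has $\zeta_i/w_i>\zeta_i^2/2$.

By (12) and (13), $\Gamma_sH^s=X^s-W^{-1}X^{s+1}$. Thus $\Delta(t)=t(X^{s+1}-X^s)-(t-1)(W-I)X^s$. Since $\Gamma_s\eta_{s+1}=v/(1+b_s)$, we have, uniformly in $t\ge2$,

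$$\Gamma_sh_i^s=v\big[(0,1/w_i)+O(\bar b^{1/2})\big],\qquad\Delta_i(t)=(t-1)v\big[(0,-\zeta_i)+O(\bar b^{1/2})\big].$$

The expression in (C) is therefore at least $(t-1)v^2\Gamma_s^{-1}[\zeta_i/w_i-\zeta_i^2/2-O(\bar b^{1/2})]$. This proves (C) for small $\bar b$.

*Step 2: the induction hypothesis.* Let $\tau_k=\sum_{l\ge k}1/\Gamma_l$. At $s=s_j$, after reflecting the whole trajectory if necessary, we assume that $p_s=(\xi_s,-v)$ and that there are $B\in[j+1,v]$, $b\in(0,\bar b]$ and an integer $n\ge1$ such that:

- **(R1)** $v(\tau_s-\tau_{s+n})\ge(4+36n\sqrt b)B\tau_s$;
- **(R2)** $\xi_s+8\bar\gamma v/\sqrt b\le-B$;
- **(R3)** each earlier point lies on a segment $(p_s,q]$ with $q\in Q_B:=\{\xi>-B,\ z<B\}$.

For $j=0$, take $B=n=1$ and $b=\bar b$. Then choose $v$ large and $\xi_0$ sufficiently negative.

*Step 3: rising to height $B$.* Run (13) with $b_k=\max\{b/2,(1/b+2\mu(k-s))^{-1}\}$. Let $\sigma$ be the first index with $z_{\sigma+1}>-v/2$. Then $\sigma>s$, since $z_{s+1}=-v/(1+b)$.

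For $s\le k<\sigma$ we have $\eta_{k+1}\ge\frac v2\sum_{l=s}^k1/\Gamma_l$. Hence $z_{k+1}-z_k\ge bv(k+1-s)/4$, and summing gives $\sigma-s\le2/\sqrt b$.

The sequence $\eta_k$ increases on $[s,\sigma]$, and $\eta_{\sigma+1}\le\eta_\sigma+v/\Gamma_\sigma\le3\eta_\sigma$. Therefore

$$v/2<z_{\sigma+1}-z_s\le9\sqrt b\,\Gamma_\sigma\eta_\sigma.\tag{15}$$

It follows that $v(\tau_s-\tau_{s+n})\le2\eta_\sigma+vn/\Gamma_\sigma\le(2+18n\sqrt b)\eta_\sigma$. By (R1), $\eta_\sigma\ge2B\tau_s$.

For $k\ge\sigma$, as long as $z_\sigma,\dots,z_k<B$, we have

$$\eta_k-z_k/\Gamma_k\ge\eta_\sigma-B\tau_\sigma\ge\eta_\sigma/2.$$

Thus $\eta_{k+1}\ge\eta_\sigma/4$, and (15) gives $z_{k+1}-z_k\ge\sqrt b\,v/144$. The first time $t$ with $z_t\ge B$ therefore satisfies $s+2\le t\le s+291/\sqrt b$. If $\sqrt{\bar b}\le1/(600\mu)$, the floor $b/2$ is never reached, so (14) holds.

Now decrease $b_{t-1}$ until $z_t=B$ exactly. This preserves (14), and

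$$\eta_t\ge\eta_\sigma-B(\tau_\sigma-\tau_t)>B\tau_t.\tag{16}$$

We also bound the horizontal motion. First, $\xi_{t-1}-\xi_s\le3v/\sqrt b$. Next, $\Gamma_{t-1}\eta_{t-1}\le\bar\gamma(z_{t-1}-z_{t-2})/b_{t-2}\le4\bar\gamma v/b$. Hence

$$\xi_t-\xi_{t-1}\le\sqrt b\,(\Gamma_{t-1}\eta_{t-1}+v)\le5\bar\gamma v/\sqrt b.$$

By (R2), $\xi_t\le-B$.

*Step 4: the long, nearly flat part.* By (16), $E:=\eta_t-B\tau_t>0$. Put $a=E/(2\eta_t)$. For a large power of two $T\ge2t$, set $\beta=a/T^2$. Continue (13) up to $s_{j+1}:=T$ with

$$b_k=\big(1/\beta+2\mu(k-t)\big)^{-1}\in[\beta/2,\beta].$$

We claim that $E/2\le\eta_k\le\eta_t$ and $z_k\ge B$ on $[t,T]$. Suppose this holds up to $k<T$. Then $\eta_{k+1}\le\eta_t$, so $z_{l+1}\le B+\beta T\Gamma_l\eta_t$ for $t\le l\le k$. Consequently

$$\eta_{k+1}\ge\eta_t-B\tau_t-\beta T^2\eta_t=E/2.$$

This proves the claim, and (14) holds on the whole arc for large $T$.

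Write $\pi(T)=\tau_T-\tau_{2T}$. By the Cauchy–Schwarz inequality,

$$v':=z_T\ge\frac{\beta E}4\sum_{T/2\le l<T}\Gamma_l\ge\frac{aE}{16\,\pi(T/2)}.\tag{17}$$

In particular, $v'\to\infty$ as $T\to\infty$.

*Step 5: closing the induction.* Reflect the trajectory through the origin, and take

$$B'=B+1+\max_{l\le t}\|p_l\|_\infty,\qquad b'=(32\bar\gamma)^2\beta,\qquad n'=T.$$

Neither $B'$ nor $n'\sqrt{b'}$ depends on $T$. By (17), condition (R1) holds once $\pi(T)/(\pi(T/2)\tau_T)$ is large enough.

This ratio is unbounded over powers of two. Indeed, suppose it were at most $C$. Then $\pi(T)/\pi(T/2)\le C\tau_T\to0$, so eventually $\tau_T\le2\pi(T)$. This gives $1\le2C\pi(T/2)\to0$, a contradiction. Hence (R1) holds for arbitrarily large $T$.

Condition (R2) holds for large $T$, because $\xi_T\ge\xi_t+(v'-B)/\sqrt\beta$ while $8\bar\gamma v'/\sqrt{b'}=v'/(4\sqrt\beta)$.

For (R3), the points $-p_l$ with $l\le t$ lie in $Q_{B'}$. The arc is a concave polygon, since its slopes $\sqrt{b_k}$ decrease. So the points $-p_l$ with $t<l<T$ lie vertically below the segment from $-p_T$ to $-p_t$. As $Q_{B'}$ is closed under downward shifts, (R3) follows.

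*Step 6: property (A).* For $p=(\xi,z)$, (13) gives

$$\langle h_i^k,J_ip-x_i^k\rangle=\eta_{k+1}\big[(1-w_i^2b_k)(z-z_k)-\sqrt{b_k}\,(\xi-\xi_k)\big].$$

This is negative exactly below the line through $p_k$ with slope $\sqrt{b_k}/(1-w_i^2b_k)$. That slope exceeds $\sqrt{b_k}$. For $k>s$ it is less than $\sqrt{b_{k-1}}$, because $(1-\mu b_k)^2/b_k>1/b_k-2\mu\ge1/b_{k-1}$.

The line therefore lies strictly above all other vertices of the arc. It has positive slope and passes on or above $p_t=(\xi_t,B)$, where $\xi_t\le-B$. So it lies strictly above $Q_B\supset[-j,j]^2$. By (R3), it also lies strictly above all earlier points. $\square$

### B. Proof of Theorem 3

*Stepsizes and gradients.* Take the trajectory of Lemma 3. Put $\varepsilon_{-1}=\bar\alpha$, and set $\alpha_k=\varepsilon_j\Gamma_k$ for $s_j\le k<s_{j+1}$. Here $\varepsilon_{j-1}/\varepsilon_j$ is a large power of two, chosen below. Define $D^k$ by (3) with $A^k=X^k$, and set

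$$G^k:=\frac{X^k-X^{k+1}}{\alpha_k}-D^{k+1}=\frac{H^k}{\varepsilon_j}-D^{s_j}.$$

The second equality follows from (12) and (13). These gradients and stepsizes reproduce the trajectory, because

$$W\big(X^k-\alpha_k(G^k+D^k)\big)=W(I+K)X^{k+1}=X^{k+1}.$$

*Function values.* Put $y_0=2$, and $y_k=\varepsilon_j^{-1/2}$ for $s_j<k\le s_{j+1}$. We seek $f_i\ge0$ with

$$f_i(x_i^k)=y_k+\tfrac12\|x_i^k\|^2,\qquad\nabla f_i(x_i^k)=g_i^k.\tag{18}$$

Let $\ell_{i,k}(x)=y_k+\langle g_i^k-x_i^k,x-x_i^k\rangle$, and $\ell_{i,-1}=0$. Given the earlier choices, a sufficiently small $\varepsilon_j$ ensures $\varepsilon_j\Gamma_{s_{j+1}}\le\bar\alpha$ and the following four properties.

1. For $s_j\le k<s_{j+1}$, we have $\ell_{i,k}\le-j$ at the points $J_ip$ listed in (A). Indeed, on this compact set $\ell_{i,k}(x)=\langle h_i^k,x-x_i^k\rangle/\varepsilon_j+O(\varepsilon_j^{-1/2})$.
2. For $-1\le l<s_j<k\le s_{j+1}$, we have $y_k\ge\ell_{i,l}(x_i^k)+2$. The right side does not depend on $\varepsilon_j$.
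3. Under (18), all agents accept $\alpha_k$ for $s_j\le k<s_{j+1}$. The margin in (B) enters (2) divided by $\varepsilon_j$, and the remaining terms are $O(\varepsilon_j^{-1/2})$.
4. Under (18) and $f_i\ge0$, the agent in (C) rejects $t\alpha_{s_j}$ for all $t\ge2$. Its trial displacement is exactly $\Delta_i(t)$. The left side of (2) exceeds the right side by at least $\kappa_jt/\varepsilon_j-C_jt$, where $C_j$ does not depend on $\varepsilon_j$ or $t$.

By properties 1 and 2, $\ell_{i,k}(x_i^k)\ge\ell_{i,l}(x_i^k)+2$ for all $l\ne k$. Also, $\ell_{i,k}\to-\infty$ locally uniformly as $k\to\infty$.

*Smooth interpolation.* Take a convex $\chi\in C^\infty(\mathbb R)$ that vanishes on $(-\infty,-1]$, has $\chi'>0$ elsewhere, and satisfies $\chi(0)=1$. Define $\psi_i(x)$ as the unique solution $y$ of

$$\sum_{k\ge-1}\chi\big(\ell_{i,k}(x)-y\big)=1.$$

The sum is locally finite, so $\psi_i\in C^\infty$ by the implicit function theorem. The epigraph of $\psi_i$ is a sublevel set of this jointly convex sum, so $\psi_i$ is convex. Moreover, $\psi_i\ge\ell_{i,-1}=0$, and $\psi_i=\ell_{i,k}$ near $x_i^k$. Thus $f_i=\psi_i+\frac12\|\cdot\|^2$ is nonnegative, $1$-strongly convex and satisfies (18).

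*Conclusion.* Inside an arc, $\hat\alpha_k=\alpha_k$, and all agents accept it. At $k=s_j$, we have $\hat\alpha_k=\varepsilon_{j-1}\Gamma_k$, and both rules return $\alpha_k$ by properties 3 and 4. So the algorithm generates the prescribed trajectory.

By (A), $p_k\notin[-j,j]^2$ for $s_j\le k<s_{j+1}$. Hence $\|x_i^k\|\to\infty$ for every $i$. Finally, by Step 4 of Lemma 3, $z_k$ has constant sign and $|z_k|>j$ on $[s_{j+1}/2,s_{j+1}]$. Since $w\notin\mathrm{span}(\mathbf 1)$, the consensus errors of $X^k$ and $\bar A^k$ are unbounded. $\square$
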